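# A Band-Edge Sweep for Power Spectra Separation at Order-Optimal Load Under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unsynchronized multi-antenna receivers can separate the power spectra of ambient emitters by tensor factorization. Known efficient methods either rely on array geometry or handle far fewer emitters than a parameter count allows. This paper shows that finite bandwidth can take the place of geometry. We consider $N$ receivers with $M\ge4$ antennas under i.i.d. Rayleigh fading. Each emitter occupies an unknown interval of at least two frequency bins, at most $M/4$ bands begin in any two adjacent bins, and bands that begin together have distinct relative slopes there. The spectra are otherwise arbitrary and unknown. We give a polynomial-time algorithm that, with high probability in large systems, recovers them from exact second-order statistics with up to $cNM^2$ emitters in every bin, even if $cN$ receivers are adversarial. Here $c>0$ is an absolute constant. The limits on the number of emitters are optimal up to constants. We then show that errors need not accumulate along the band. Suppose that no receiver is corrupt, that $M$ is at least a fixed power of the problem size, and that both emitter limits are lowered by a small power of that size. A refined algorithm then tolerates inverse-polynomial noise, for all such spectra with polynomial dynamic range and inverse-polynomial slope gaps. The proof rests on a singular value bound for stacked triangular matrices with random phases.

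**Index Terms**—Spectra separation, overcomplete tensor factorization, band-limited sources, robust estimation, smallest singular value, cognitive radio.

## I. INTRODUCTION

A cognitive radio network would like to know what each emitter transmits and how that emitter reaches each receiver. Fu, Sidiropoulos, Tranter and Ma [1] showed that unsynchronized receivers can learn this from locally computed correlations, by parallel factor analysis (PARAFAC). They also proved identifiability when some reports are corrupt. Their model requires line-of-sight propagation to aligned arrays. Their sufficient condition is additive in the tensor dimensions, and their robust algorithm is not guaranteed to find the solution. This leaves a basic question: *how many emitters can be separated efficiently when there is no array structure to exploit and some receivers cannot be trusted?*

The obstacle is computational. Counting parameters allows about $p^2/3$ components in a $p\times p\times p$ tensor. Quadratically many can be computed when one factor is Vandermonde [2], which is a matter of array geometry. The methods of [3], [4] need no such structure, but they require one factor to have full column rank. Polynomial-time decomposition is also known under Kruskal's condition [5] and for generic tensors with $(2-\epsilon)p$ components [6]. For dense random factors it reaches about $p^{3/2}$ components [7]. Low-degree lower bounds suggest that this is a barrier [8], and a recent algorithm passes it at the price of superpolynomial time [9]. Corrupt reports add a second difficulty. They have been treated by iterative reweighting [10], while the related problem of robust subspace recovery has its own hardness threshold [11].

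Radio spectra are not dense, however. Emitters have finite bandwidth, and next to a spectrum hole only a few are active. Reading data inward from such an edge is the idea of evolving factor analysis [12], [13], and PARAFAC with banded factors was studied by Sørensen and Comon [14]. These are the closest precedents for our algorithm. To our knowledge, they give no guarantee for quadratically many components, for adversarial data, or against accumulation of error. That a small seed can start a decoding wave through an otherwise hard problem is familiar from spatially coupled codes [15].

**Contributions:** The first contribution is an algorithm that sweeps across the band without knowing the number of emitters, their spectra, or their band edges. For staggered bands and Rayleigh fading, it separates an order-optimal number of emitters from exact statistics while a constant fraction of the receivers is adversarial (Theorem 1). With one receiver, it decomposes $p\times p\times p$ tensors with $\Theta(p^2)$ components, two Gaussian factors and one unknown staircase factor.

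The second contribution concerns noise. A sweep is a long chain of deflations, so its errors could grow exponentially. Indeed, a triangular matrix with unit diagonal and bounded entries can be exponentially ill-conditioned. We prove that, for large arrays and honest receivers, a small reduction of the load excludes this for *every* admissible set of spectra (Theorem 2). In the cubic example, $\Theta(p^{2-\alpha})$ components are recovered under inverse-polynomial noise for any fixed $\alpha\in(0,1)$. Theorem 2 does not cover corrupt receivers.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. $X^\dagger$ is the pseudoinverse, $[X]_r$ is a best rank-$r$ approximation, and $\circ$ is the entrywise product. The letters $c,C$ denote positive absolute constants that may change from line to line. With $Z$ defined in Section II, $u\lesssim v$ means $u\le Z^Cv$.

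## II. SIGNAL MODEL AND ASSUMPTIONS

There are $K\ge1$ uncorrelated wide-sense stationary emitters $x_k(t)$, and $N$ receivers with $M\ge4$ antennas each. Receiver $n$ observes
$$y_n(t)=\sum_{k=1}^K h_{nk}\,x_k(t-d_{nk})+v_n(t).$$
The channels $h_{nk}\sim\mathcal{CN}(0,I_M)$ are independent. The noise may have any color, but it is uncorrelated across antennas and with the signals.

Put $p=\lfloor M/2\rfloor$. Let $a_{nk}$ and $b_{nk}$ hold the first $p$ and the next $p$ entries of $h_{nk}$. Each receiver computes the cross-spectrum between these two groups of its own antennas. As in [1], the unknown delays $d_{nk}$ cancel. The noise term vanishes as well, which leaves
$$G_n(f)=\sum_{k=1}^K s_k(f)\,a_{nk}b_{nk}^H\in\mathbb C^{p\times p},\qquad f=1,\dots,F,\tag{1}$$
where $s_k$ is the power spectrum of emitter $k$. We append an empty bin $F+1$.

The spectra are deterministic and satisfy two assumptions.

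- **(A1)** Each $s_k$ is positive on an interval of at least two bins, which begins at $f_k$, and is zero elsewhere.
- **(A2)** Emitters with the same $f_k$ have distinct ratios $\rho_k=s_k(f_k)/s_k(f_k+1)$.

Define
$$\mathcal K_f=\{k:f_k=f\},\qquad \mathcal N_f=\mathcal K_f\cup\mathcal K_{f+1},\qquad \mathcal S_f=\{k:s_k(f-1)>0\},$$
with $\mathcal S_1=\emptyset$. The *edge density* is $m=\max_f|\mathcal N_f|$. The *load* is $\lambda=\max_f|\mathcal S_f|$, the largest number of emitters sharing a bin.

The *problem size* $Z$ is any number with $N,M,F,K\le Z$ such that all nonzero spectral values lie in $[1/Z,Z]$ and the ratios in (A2) differ by at least $1/Z$.

We seek the normalized spectra $\bar s_k$ and the *signatures* $\Gamma_{nk}$, defined by
$$\bar s_k=s_k/s_k(f_k),\qquad \Gamma_{nk}=s_k(f_k)\,a_{nk}b_{nk}^H,$$
up to a relabeling of the emitters. An honest receiver reports $\hat G_n(f)$ with $\|\hat G_n(f)-G_n(f)\|_F\le\eta$. Up to $P$ receivers are corrupt. Their identities and reports may be chosen with full knowledge of everything else.

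## III. PROPOSED APPROACH

Suppose that the signatures of all emitters with $f_k<f$ are known. By (A1), for $g\in\{f,f+1\}$,
$$G_n(g)=\sum_{k\in\mathcal S_f}\bar s_k(g)\Gamma_{nk}+E_n(g),\qquad E_n(g)=\sum_{k\in\mathcal N_f}s_k(g)a_{nk}b_{nk}^H.\tag{2}$$
The first sum may have far more than $p$ terms, but its coefficients are common to all receivers. The second has rank at most $m$.

We therefore strip off the first sum by nuclear norm minimization [16], [17], and split the remainder with a matrix pencil [18]. A corrupt receiver falsifies both its data and, through earlier iterations, its signatures. To limit its leverage, we choose weights that control a second-moment matrix, as in robust mean estimation [19].

**Algorithm 1: Band-Edge Sweep**

*Input:* the reports, $Z$ and $P$. For $f=1,\dots,F$, do the following.

1. *Scale.* For $k\in\mathcal S_f$, set $\mu_k=\operatorname{median}_n\|\hat\Gamma_{nk}\|_F/p$. Define $\mathcal H_nz=\sum_{k\in\mathcal S_f}z_k\hat\Gamma_{nk}/\mu_k$.
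2. *Weight.* Minimize $\|\sum_nw_n\mathcal H_n^*\mathcal H_n\|$ over $w\in[0,1]^N$ with $\sum_nw_n\ge N-P$.
3. *Strip.* For $g=f,f+1$, let $\hat z$ minimize
$$\Psi(z)=\sum_nw_n\|\hat G_n(g)-\mathcal H_nz\|_*.$$
Put $\hat E_n(g)=\hat G_n(g)-\mathcal H_n\hat z$. Put $\hat s_k(g)=\operatorname{Re}\hat z_k/\mu_k$, and replace it by zero if it is below $Z^{-2}/2$.
4. *Count.* Let $r$ and $r'$ be the majority values, over $n$, of the numbers of singular values of $\hat E_n(f)$ and $\hat E_n(f+1)$ above $Z^{-7}/2$.
5. *Split.* Order the eigenvalues of $\hat E_n(f)\big([\hat E_n(f+1)]_{r'}\big)^\dagger$ by decreasing real part. Give the first $r$ of them new emitter labels $k$, using the same labels at every receiver. With $\Pi_{nk}$ the corresponding spectral projector, set $\hat\Gamma_{nk}=[\Pi_{nk}\hat E_n(f)]_1$ and $\hat s_k(f)=1$. If $\hat\Gamma_{nk}$ is undefined or has norm above $Z^4$, set it to zero.
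6. *Update.* Set $\mathcal S_{f+1}=\{k:\hat s_k(f)>0\}$.

Steps 2 and 3 are semidefinite programs.

## IV. SEPARATION IN THE PRESENCE OF CORRUPT RECEIVERS

### A. The Recovery Guarantee

**Theorem 1:** *There are absolute constants $c,C>0$ with the following property. Assume (A1), (A2) and*
$$m\le p/2,\qquad \lambda\le cNp^2,\qquad P\le cN.\tag{3}$$
*Then, with probability at least $1-C/Z-CFe^{-c\sqrt N p}$ over the channels, the following holds for all corruptions and all errors with $\eta\le Z^{-CF}$. Algorithm 1 finds $K$ and every band. It returns every $\bar s_k$, and every $\Gamma_{nk}$ of an honest receiver, with error at most $Z^{CF}\eta$.*

*Recovery is exact if $\eta=0$ and the steps are solved exactly. For $\eta>0$, the time needed is polynomial in $Z$, $\log(1/\eta)$ and the input length.*

The proof is given in Appendix A. The next statement shows that the emitter limits in (3) have the right order.

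**Proposition 1:** *Assume (A1), and let the full $M\times M$ noiseless spectral matrices be observed. If $\lambda>NM^2$, the normalized spectra are not identifiable. If $K(4p-2)>FM^2$, the signatures are almost surely not identifiable, even when the spectra are known.*

*Proof:* In the first case, the tuples $(h_{nk}h_{nk}^H)_n$ active in some bin are linearly dependent over $\mathbb R$. A small multiple of the dependence can be added to the spectral values in that bin. This preserves the data and changes the normalized spectra.

In the second case, fix one receiver. The polynomial map from its channels to its data has real rank at most $FM^2$. Near almost every point, its fiber is therefore a manifold of dimension at least $2MK-FM^2$. The fibers of the map from channels to signatures have the smaller dimension $2MK-(4p-2)K$. ∎

### B. Remarks

**Remark 1:** Proposition 1 limits the average number of new emitters per bin to about $M/2$. Theorem 1 allows about $M/8$. The restriction in (3) is that the band edges be spread out: the theorem says nothing about many emitters that share one edge.

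**Remark 2:** Take $N=1$ and $F=p$. Let $\lfloor cp\rfloor$ emitters begin in each bin $f<F$ and continue to bin $F$. Then (1) is a $p\times p\times p$ tensor with $\Theta(p^2)$ components, and about half the entries of its third factor are nonzero. Theorem 1 applies to all values of those entries that satisfy (A1) and (A2). This does not conflict with [8], where all factors are dense.

**Remark 3:** The fading model is an alternative to the line-of-sight model of [1], and does not contain it. There are no directions of arrival here. The spatial information recovered is the signature, which gives each emitter's response on each antenna group up to scale. This is what is needed to steer a null toward that emitter.

## V. STABILITY UNDER NOISE

### A. The Refined Sweep

Theorem 1 tolerates only exponentially small errors. To improve on this when $P=0$, we add one Gauss–Newton step after each iteration $\ell$. The step refits bins $1,\dots,\ell+1$.

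Its parameter vector $\vartheta$ consists of:

- the two factors of each signature with $f_k\le\ell$;
- the values $\bar s_k(g)$ of those emitters on their bands, for $f_k<g\le\ell+1$;
- for each $n$, the two factors of the matrix $E_n'=\sum_{k\in\mathcal K_{\ell+1}}s_k(\ell+1)a_{nk}b_{nk}^H$, which has rank $r'-r$.

Algorithm 1 supplies an estimate $\hat\vartheta$. For $k\in\mathcal K_\ell$, take $\hat s_k(\ell+1)$ to be the reciprocal of the real part of its eigenvalue at receiver 1. Estimate $E_n'$ by
$$\Big[\hat E_n(\ell+1)-\sum_{k\in\mathcal K_\ell}\hat s_k(\ell+1)\hat\Gamma_{nk}\Big]_{r'-r}.$$
All factorizations are obtained by splitting singular values evenly.

Let $\mathcal G(\vartheta)$ be the model for these bins. Replace $\hat\vartheta$ by $\hat\vartheta+\Delta$, where $\Delta$ solves
$$\min_{\|\Delta\|\le\varepsilon_1}\|\hat G-\mathcal G(\hat\vartheta)-\mathcal G'(\hat\vartheta)\Delta\|.\tag{4}$$
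The radius $\varepsilon_1$ is specified in Appendix C. It depends only on $Z$, $\eta$ and the integer $R$ below.

**Theorem 2:** *There is an absolute constant $C$ with the following property. Assume (A1), (A2) and $P=0$. Let $R\ge C\log^2Z$ be an integer with*
$$m\le\frac{p}{4R},\qquad\lambda\le\frac{Np^2}{16R^2},\tag{5}$$
*and put $\tau=\log Z/\log R$. With probability at least $1-C/Z$, the following holds for all errors with $\eta\le Z^{-C\tau^2}$. The refined sweep finds $K$ and every band, and it returns all $\bar s_k$ and $\Gamma_{nk}$ with error at most $Z^{C\tau^2}\eta$. Its running time is polynomial in the sense of Theorem 1.*

If $R$ is a fixed power of $Z$, then $\tau$ is bounded and the noise tolerance is inverse-polynomial. In Remark 2, let $Z$ be polynomial in $p$, take $R=\lceil p^{\alpha/2}\rceil$, and start $\lfloor p^{1-\alpha}/100\rfloor$ emitters per bin. This gives $\Theta(p^{2-\alpha})$ components at noise level $p^{-O(1/\alpha^2)}$.

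### B. Why Errors Do Not Accumulate

After nuisance variables are eliminated, the linearized problem is block triangular, and its diagonal blocks are well-conditioned. That alone gives no useful bound. However, each subarray provides its own triangular system for the same unknowns, and fading rotates the column blocks of these systems by independent phases. This turns out to be enough.

**Lemma 1:** *Let $\mathbb C^D=V_1\oplus\dots\oplus V_F$ be an orthogonal decomposition with $D\le Z^3$. Let $C\log^2Z\le R\le Z$ and $0<\theta\le1/Z$, and put $\tau=\log Z/\log R$. Let $T_1,\dots,T_R$ be block lower triangular matrices with column blocks $V_g$. Assume that $\|T_i\|\le1$, and that every diagonal block $T$ satisfies $\|Tv\|\ge\theta\|v\|$ for all $v$.*

*Let $\Omega_i$ multiply $V_g$ by $\omega_{ig}$, where the $\omega_{ig}$ are independent and uniform on the unit circle. Then, with probability at least $1-Z^{-5}$,*
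$$\Big(\sum_{i=1}^R\|T_i\Omega_iv\|^2\Big)^{1/2}\ge\theta^{C\tau}\|v\|\qquad\text{for all }v.$$

The exponent does not grow with the number of blocks $F$. Lemma 1 is proved in Appendix B, and Theorem 2 in Appendix C.

## VI. CONCLUSION

Under Rayleigh fading, staggered band edges make power spectra separation tractable at an order-optimal load, without array calibration or synchronization between receivers. With exact statistics, a constant fraction of the receivers may be adversarial. With honest receivers, large arrays and a slightly smaller load, inverse-polynomial noise is tolerated for all admissible spectra of polynomial size. We have not proved the two forms of robustness together, nor polynomial stability at the full load (3). The constants have not been optimized, and no experiments are reported.

## APPENDIX A: PROOF OF THEOREM 1

We use standard facts on Gaussian vectors [20]: concentration of Lipschitz functions, and equivalence of the first two moments of a seminorm. We also use Chevet's bound
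$$\mathbb E\|XG\|^2\le C(\|X\|_F^2+q\|X\|^2)\tag{6}$$
for a standard Gaussian matrix $G$ with $q$ columns. We may assume that $Np$ exceeds a large constant, since otherwise the probability bound is vacuous.

### A. An Auxiliary Norm

Define
$$\nu(\delta)=\min\{\|\delta'\|_1+\sqrt p\,\|\delta''\|:\delta'+\delta''=\delta\}.$$
This norm is monotone in the moduli of the entries, and $\nu(\delta)\ge\|\delta\|$. Its dual norm is $\max(\|\cdot\|_\infty,\|\cdot\|/\sqrt p)$.

Let $\delta^{[s]}$ be $\delta$ with its $s$ largest entries set to zero, and write $s_+=\max(s,1)$. For $0\le s\le p$,
$$\|\delta^{[s]}\|_\infty\le\nu(\delta)/s_+,\qquad\|\delta^{[s]}\|\le\nu(\delta)/\sqrt{s_+}.\tag{7}$$
Indeed, any $s$ entries have total modulus at most $\nu(\delta)$. Also, the best $s$-term approximation error of $\delta'+\delta''$ is at most $\|\delta'\|_1/\sqrt{s_+}+\|\delta''\|$.

Next, let $\mathcal B_n\delta=\sum_k\delta_kB_{nk}$, where the $B_{nk}$ are $p\times p$ matrices of rank at most one. If $v_n\ge0$ and $\|\sum_nv_n\mathcal B_n^*\mathcal B_n\|\le\Lambda$, then
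$$\sum_nv_n\|\mathcal B_n\delta\|_*\le\Big(\Lambda\sum_nv_n\Big)^{1/2}\nu(\delta).\tag{8}$$
For $\delta'$, use the triangle inequality, $\|B_{nk}\|_*=\|B_{nk}\|_F$ and Cauchy–Schwarz. For $\delta''$, use $\|X\|_*\le\sqrt p\|X\|_F$ and Cauchy–Schwarz.

### B. Events Concerning the Channels

Fix $f$, and put $\mathcal A_n\delta=\sum_{k\in\mathcal S_f}\delta_ka_{nk}b_{nk}^H$. Let $Q_n$ and $Q_n'$ be orthonormal bases of the orthogonal complements of $\{a_{nk}\}_{k\in\mathcal N_f}$ and $\{b_{nk}\}_{k\in\mathcal N_f}$. They have $q\ge p/2$ columns. Let $W_n(g)=UV^H$, where $U\Sigma V^H$ is a compact singular value decomposition of $E_n(g)$. All these matrices are independent of the channels in $\mathcal S_f$.

**Lemma 2:** *There is an absolute constant $c_1>0$ such that, under (3) and with probability at least $1-Ce^{-c\sqrt Np}$, the following hold for all $\delta$ and for $g=f,f+1$:*
$$\sum_n\|\mathcal A_n\delta\|_F^2\le CNp^2\|\delta\|^2,\tag{9}$$
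$$\varphi(\delta):=\sum_n\|Q_n^H(\mathcal A_n\delta)Q_n'\|_*\ge c_1Np\,\nu(\delta),\tag{10}$$
$$\Big|\sum_n\langle W_n(g),\mathcal A_n\delta\rangle\Big|\le\tfrac14c_1Np\,\nu(\delta).\tag{11}$$

*Proof of (9):* We use [21, Theorem 1 and Remark 2]. Suppose that at most $d$ independent vectors $X_k\in\mathbb R^d$ have one-dimensional marginals with $\psi_1$-norm at most $C$. Suppose also that $\Pr(\max_k\|X_k\|>C\sqrt d)\le e^{-\sqrt d}$. Then the matrix with these columns has norm at most $C\sqrt d$, with probability at least $1-2e^{-c\sqrt d}$.

Take $X_k=(a_{nk}b_{nk}^H)_n$ and $d=2Np^2$. Its marginals are Gaussian quadratic forms with bounded variance, so the first condition holds. For the second,
$$\|X_k\|\le\Big(\sum_n\|a_{nk}\|^4\Big)^{1/4}\Big(\sum_n\|b_{nk}\|^4\Big)^{1/4}.$$
Each factor is 1-Lipschitz with mean at most $d^{1/4}$, so concentration and a union bound apply. Complex coefficients cost a constant factor.

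*Proof of (10):* Condition on $Q_n,Q_n'$. Then $\varphi(\delta)=\sum_n\|A_n\operatorname{Diag}(\delta)B_n^H\|_*$, where $A_n,B_n$ are independent standard Gaussian matrices with $q$ rows.

*Step 1: the mean.* Given $\gamma$, choose $\zeta$ of dual norm one with $\langle\zeta,\gamma\rangle=\nu(\gamma)$. Put $X=A_1\operatorname{Diag}(\gamma)B_1^H$ and $Y=A_1\operatorname{Diag}(\zeta)B_1^H$. Then $\mathbb E\langle Y,X\rangle=q^2\nu(\gamma)$.

Two applications of (6) give $\mathbb E\|Y\|^2\le Cp^2$. Moment equivalence, first in $B_1$ and then in $A_1$, gives $\mathbb E\|X\|_*^2\le C(\mathbb E\|X\|_*)^2$. Since $|\langle Y,X\rangle|\le\|Y\|\|X\|_*$, Cauchy–Schwarz yields
$$\mathbb E\varphi(\gamma)\ge2c_2Np\,\nu(\gamma)$$
for an absolute constant $c_2>0$.

*Step 2: one vector.* Suppose that $\nu(\delta)=1$, $s\le p$ and $\nu(\delta^{[s]})\ge\beta$, where $\beta\le1$. We claim that
$$\Pr\big(\varphi(\delta)\le c_2\beta Np\big)\le Ce^{-c\beta^2Np\,s_+}.\tag{12}$$
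Anderson's inequality [22] states that a translate of a symmetric convex set has no more centered Gaussian measure than the set itself. Apply it conditionally on the $A_n$ and on the $s$ deleted columns of the $B_n$. It shows that we may replace $\delta$ by $\gamma=\delta^{[s]}$.

As a function of $(B_n)_n$, $\varphi(\gamma)$ has Lipschitz constant at most
$$L=\Big(\sum_n\|A_n\operatorname{Diag}(\gamma)\|_F^2\Big)^{1/2}.$$
By (7) and concentration, $L\le2\sqrt{Np/s_+}$ except with probability $e^{-cNps_+}$. The conditional mean $\mathbb E_B\varphi(\gamma)$ is $\sqrt{Np/s_+}$-Lipschitz in $(A_n)_n$. Concentration in $A$ and then in $B$, together with Step 1, proves (12).

*Step 3: all vectors.* On the event (9), inequality (8) gives $\varphi\le C_1Np\,\nu$. Put $s_0=0$, $s_1=\lceil\sqrt p\rceil$, $s_2=p$ and $s_3=\infty$. We show by induction on $j$ that $\varphi\ge\kappa_jNp\,\nu$ on $s_j$-sparse vectors, with absolute constants $\kappa_j>0$. For $j=0$, take $\kappa_0=1$.

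Let $\delta$ be $s_{j+1}$-sparse with $\nu(\delta)=1$, and put $\beta=\min\{1/2,\kappa_j/(4C_1)\}$. If $\nu(\delta^{[s_j]})<\beta$, the triangle inequality gives $\varphi(\delta)\ge\kappa_jNp/4$.

Cover the remaining $\delta$ by a net drawn from among them, with $\nu$-radius $c_2\beta/(2C_1)$. By a volume bound, the logarithm of its size is at most $C\sqrt p\log(C\lambda)$, $Cp\log(C\lambda)$ and $C\lambda$ for $j=0,1,2$, respectively. The corresponding exponents in (12) are $cNp$, $cNp^{3/2}$ and $cNp^2$. They dominate, because $Np$ is large and $\lambda/(Np^2)$ is small.

Thus $\varphi\ge c_2\beta Np$ on the net, and $\varphi\ge c_2\beta Np/2$ on the set it covers. The failure probability is at most $Ce^{-cNp}$. Take $c_1=\kappa_3$.

*Proof of (11):* Put $u_k=\sum_n\langle W_n(g),a_{nk}b_{nk}^H\rangle$. Given $W_n(g)$ and the $a_{nk}$, these are independent complex Gaussians with variances at most $\sum_n\|a_{nk}\|^2$. These variances are all at most $2Np$, except with probability $\lambda e^{-cNp}$.

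If $\lambda\le c_1^2Np^2/64$, Gaussian and chi-squared tail bounds give
$$\|u\|_\infty\le c_1Np/4,\qquad\|u\|\le c_1Np^{3/2}/4,$$
except with probability $C\lambda e^{-cNp}$. Duality proves (11). ∎

We work on the event of Lemma 2 for every $f$, and on two further events.

- **(E1)** For every $k$, at least $3N/4$ receivers satisfy $p/C\le\|a_{nk}\|\|b_{nk}\|\le Cp$. For large $C$, one receiver fails with probability at most $e^{-8p}$. So (E1) fails with probability at most $Ke^{-Np}$, and $K\le Fp$.
- **(E2)** All channel vectors have norm at most $Z$. For every $n$ and $f$, the matrices $[a_{nk}]_{k\in\mathcal N_f}$ and $[b_{nk}]_{k\in\mathcal N_f}$ have smallest singular value at least $Z^{-3}$. The distance of a column from the span of the others is at most $t$ with probability at most $t^2$. So (E2) fails with probability at most $C/Z$.

These events do not involve the adversary, and together they have the probability stated in Theorem 1.

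### C. One Iteration

**Lemma 3:** *Suppose that $\mathcal S_f$ is correct and that all honest signatures with $f_k<f$ have error at most $\varepsilon$, where $\eta\le\varepsilon\le Z^{-C}$. Then iteration $f$ finds $|\mathcal K_f|$, $|\mathcal N_f|$, and which members of $\mathcal S_f$ are active in bins $f$ and $f+1$. The spectral values it computes have error $\lesssim\varepsilon$. So do the residuals, eigenvalues and new signatures at honest receivers.*

*Proof:* By (E1) and $P<N/4$, the numbers $t_k=s_k(f_k)/\mu_k$ lie in $[1/C,C]$. By (9), the indicator of the honest receivers is a feasible weight vector with value at most $CNp^2$. Hence the computed $w$ has value at most $CNp^2$.

Put $z_k^\circ=\mu_k\bar s_k(g)$. For any $z$, let $\delta=z^\circ-z$ and $\gamma=t\circ\delta$. By (2), an honest receiver satisfies
$$\hat G_n(g)-\mathcal H_nz=E_n(g)+\mathcal A_n\gamma$$
up to an error $\lesssim\varepsilon(1+\|\delta\|)$.

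Define $D_n=\|E_n(g)+\mathcal A_n\gamma\|_*-\|E_n(g)\|_*$ for *all* $n$, using the true channels. Nuclear norm duality gives
$$D_n\ge\operatorname{Re}\langle W_n(g),\mathcal A_n\gamma\rangle+\|Q_n^H(\mathcal A_n\gamma)Q_n'\|_*.$$
By (10) and (11), $\sum_nD_n\ge\frac34c_1Np\,\nu(\gamma)$.

Let $v_n=w_n$ for honest $n$, and $v_n=0$ otherwise. Then $\sum_n(1-v_n)\le2P$. By (8) and (9),
$$\sum_n(1-v_n)|D_n|\le C\sqrt{PN}\,p\,\nu(\gamma).$$
The corrupt signatures have rank at most one, so (8) also gives
$$\sum_{n\text{ corrupt}}w_n\|\mathcal H_n\delta\|_*\le C\sqrt{PN}\,p\,\nu(\gamma).$$
The left side bounds the change in the corrupt part of $\Psi$, whatever was reported. For $P\le cN$, we conclude that
$$\Psi(z)-\Psi(z^\circ)\ge\tfrac12c_1Np\,\nu(\gamma)-Z^C\varepsilon(1+\|\delta\|).$$
Since $\nu(\gamma)\ge c\|\delta\|$, every $z$ within $\varepsilon$ of the minimum value has $\|\delta\|\lesssim\varepsilon$. This proves the claims for Step 3.

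Nonzero values of $\bar s_k$ are at least $Z^{-2}$. By (E2), nonzero singular values of $E_n(g)$ are at least $Z^{-7}$. Hence the thresholds and majority votes are correct.

Finally, put $A=[a_{nk}]_{k\in\mathcal N_f}$. By (A1), $s_k(f+1)>0$ on $\mathcal N_f$, so
$$E_n(f)E_n(f+1)^\dagger=A\operatorname{Diag}\big(s_k(f)/s_k(f+1)\big)A^\dagger.$$
Its nonzero eigenvalues are the $\rho_k$ with $k\in\mathcal K_f$, and their order is the same at every receiver. The projector for $\rho_k$ maps $E_n(f)$ to $\Gamma_{nk}$.

These eigenvalues are separated from each other and from zero by at least $Z^{-2}$. The matrix has an eigenbasis with condition number $\lesssim1$. The perturbation bound for pseudoinverses of equal rank [23] shows that the computed matrix has error $\lesssim\varepsilon$. Integrating the resolvent over circles of radius $Z^{-2}/3$ gives the same bound for the eigenvalues and projectors. Rank-one truncation at most doubles the error. ∎

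Starting from $\varepsilon=\eta$, Lemma 3 gives error $Z^{Cf}\eta$ after $f$ iterations. This proves the recovery statement.

The proof allows Step 2 to be solved within a constant factor, and the other steps to accuracy $Z^{-C}\eta$. The minimizers in Step 3 lie in a ball of radius $Z^C$. At a corrupt receiver, any bounded output of rank at most one from Step 5 is acceptable. The ellipsoid method and standard linear algebra therefore give the stated running time. ∎

## APPENDIX B: PROOF OF LEMMA 1

Put $A=\log(D^{3/2}/\theta)$. Then $\log Z\le A\le C\log(1/\theta)$.

*Step 1: volume on a fixed subspace.* Let $U$ have $d$ orthonormal columns. For one copy $T\Omega$, put
$$\operatorname{vol}=\det\big((T\Omega U)^H(T\Omega U)\big)^{1/2}\le1.$$
We claim that
$$\Pr(\operatorname{vol}\ge e^{-2dA})\ge1/2.\tag{13}$$

Let $w\in\bigwedge^d\mathbb C^D$ be the wedge of the columns of $U$. Decompose it orthogonally as $w=\sum_\alpha w_\alpha$, with $w_\alpha\in\bigotimes_g\bigwedge^{\alpha_g}V_g$. There are at most $D^d$ terms, so some $\alpha$ has $\|w_\alpha\|\ge D^{-d/2}$.

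An off-diagonal block of $T$ strictly increases the block index. Hence the component of $(\bigwedge^dT)w_\alpha$ of the same type $\alpha$ is $\big(\bigotimes_g\bigwedge^{\alpha_g}T_{gg}\big)w_\alpha$. Its norm is at least $\theta^d\|w_\alpha\|$.

Let $u$ be the unit vector along $(\bigwedge^dT)w_\alpha$, and consider
$$\pi(\omega)=\Big\langle u,\ \sum_\beta\omega^\beta\,({\textstyle\bigwedge^d}T)w_\beta\Big\rangle.$$
This polynomial has degree at most $d$ in each variable and satisfies $|\pi|\le\operatorname{vol}$. Its coefficient $\pi_\alpha$ has modulus at least $(\theta/\sqrt D)^d$. Mahler's inequality [24] states that
$$|\pi_\alpha|\le\prod_g\binom d{\alpha_g}\,\exp(\mathbb E\log|\pi|).$$
The product is at most $d^d\le D^d$. Thus $\mathbb E\log(1/\operatorname{vol})\le dA$, and Markov's inequality gives (13).

*Step 2: one round.* Fix a subspace $V$ of dimension $d\ge1$, and take $R_0=\lfloor\sqrt R\rfloor$ unused copies. Let $S_i$ be their restrictions to $V$. Put
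$$B_j=\sum_{i\le j}S_i^HS_i,\qquad\xi=e^{-6A}.$$
Let $U_j$ be an orthonormal basis for the eigenvectors of $B_j$ with eigenvalue at most $\xi$. Its number of columns $d_j$ is nonincreasing in $j$.

We follow the log-determinant potential $\Phi_j=\log\det(\xi I+B_j)$. Since $(\xi I+B_j)^{-1}\succeq U_jU_j^H/(2\xi)$,
$$\Phi_{j+1}-\Phi_j\ge\log\det\Big(I+\frac{U_j^HS_{j+1}^HS_{j+1}U_j}{2\xi}\Big).$$
By (13), conditionally on the past, this is at least $d_j(2A-\log2)\ge d_jA$ with probability at least $1/2$. Such a step occurs at least $R_0/4$ times, except with probability $e^{-R_0/8}$.

The potential never decreases, and its total increase is at most $d\log(1+R/\xi)\le8dA$. Therefore
$$d_{R_0}\le32d/R_0\le dR^{-1/4}.$$
Let $V'$ be the range of $U_{R_0}$, and let $S$ be the stack of all $R$ copies. Then
$$\|Sv\|\ge\sqrt\xi\,\operatorname{dist}(v,V')\qquad(v\in V).\tag{14}$$

*Step 3: iteration.* Run $t=\lfloor12\tau\rfloor+1$ rounds, each on the subspace left by the previous one. Since $R\ge C\log^2Z$, there are enough copies, and the failure probability is at most $te^{-R_0/8}\le Z^{-5}$. Since $R^{t/4}>Z^3$, we obtain a chain
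$$\mathbb C^D=V^{(0)}\supseteq V^{(1)}\supseteq\dots\supseteq V^{(t)}=\{0\}.$$

Let $L_j$ be the least constant with $\|v\|\le L_j\|Sv\|$ on $V^{(j)}$, so that $L_t=0$. Split $v\in V^{(j-1)}$ along $V^{(j)}$ and its orthogonal complement. By (14) and $\|S\|\le\sqrt R$,
$$L_{j-1}\le\xi^{-1/2}+L_j\big(1+\sqrt{R/\xi}\big).$$
Hence $L_0\le(3\sqrt{R/\xi})^t\le\theta^{-C\tau}$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Since $m\ge1$, condition (5) gives $R\le p/4$ and hence $\tau\ge1$. It also implies (3), and $p\ge C\log^2Z$. The events of Appendix A therefore hold with probability at least $1-C/Z$.

### A. The Linearized Problem

Fix an iteration $\ell$. For $g\le\ell+1$, define
$$J(\dot a,\dot b,\dot s)_{n,g}=\sum_ks_k(g)\big(\dot a_{nk}b_{nk}^H+a_{nk}\dot b_{nk}^T\big)+\sum_k\dot s_k(g)\,a_{nk}b_{nk}^H.$$
The variable $\dot s_k(g)$ is present only if $g>f_k$ and $s_k(g)>0$. We require $\dot a_{nk}\perp a_{nk}$ whenever $f_k\le\ell$. A subscript $\le\ell$ restricts to emitters with $f_k\le\ell$, or to bins $g\le\ell$, as appropriate.

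**Lemma 4:** *With probability at least $1-C/Z$, for all $\ell$ and all values of the variables,*
$$\|(\dot a_{\le\ell},\dot b_{\le\ell},\dot s_{\le\ell})\|\le Z^{C\tau^2}\|J(\dot a,\dot b,\dot s)\|.$$

*Proof:* Partition the row antennas into $R$ groups indexed by $i$, and the column antennas into $R$ groups indexed by $j$. Each group has at least $p/(2R)$ antennas. Superscripts denote restriction to a group.

With probability at least $1-C/Z$, two properties hold for all $g,i,j$.

- **(E3)** For each $n$, the matrices $[a_{nk}^i]_{k\in\mathcal N_g}$ and $[b_{nk}^j]_{k\in\mathcal N_g}$ have smallest singular value at least $Z^{-C}$.
- **(E4)** Project $a_{nk}^i(b_{nk}^j)^H$ on the left and right off the ranges of those two matrices. The resulting tuples over $n$, for $k\in\mathcal S_g$, form the columns of a matrix with smallest singular value at least $Z^{-C}$.

Property (E3) is proved as (E2) was. For (E4), the projected tuples lie in a space of dimension at least $N(p/4R)^2\ge\lambda$. For each column, choose a unit normal $(Y_n)_n$ to the other columns. Its inner product with that column has the form $\sum_na_n^HY_nb_n$, with independent standard Gaussian vectors $a_n,b_n$. Some $Y_n$ has a singular value of at least $(Np)^{-1/2}$. Conditioning on the $b_n$ shows that
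$$\Pr\Big(\big|\textstyle\sum_na_n^HY_nb_n\big|\le t^2(Np)^{-1/2}\Big)\le2t^2.$$
A union bound with $t=Z^{-C}$ proves (E4).

*Step 1: the case $\dot a=0$.* We show that, for every $j$ and $\ell$,
$$\|(\dot b^j_{\le\ell},\dot s_{\le\ell})\|\le Z^{C\tau}\|J^j(0,\dot b,\dot s)_{\le\ell}\|,\tag{15}$$
where $J^j$ is the part of $J$ in column group $j$.

For each $i$, restrict $J^j(0,\dot b,0)_{\le\ell}$ to row group $i$. In each bin, project the tuple over $n$ off the span of the $\dot s$-terms of that bin. Call the resulting linear map of $\dot b^j_{\le\ell}$ the map $T_i$. It is block lower triangular, with row blocks given by bins and column blocks given by the sets $\mathcal K_g$. Its norm is $\lesssim1$.

Consider diagonal block $g$. Suppose that a combination of the $\dot b$-terms of $\mathcal K_g$ and the $\dot s(g)$-terms has norm $\varepsilon$. The projection in (E4) removes the former, so $\|\dot s(g)\|\lesssim\varepsilon$. Then (E3) gives $\|\dot b^j_{\mathcal K_g}\|\lesssim\varepsilon$. So the diagonal blocks are bounded below by $Z^{-C}$.

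Now multiply $a_{nk}^i$, for all $n$, by an independent uniform phase $\omega_{i,f_k}$. This preserves the law of the channels and all the spans used above. It changes $T_i$ to $T_i\Omega_i$. Thus $(T_i)_i$ and $(T_i\Omega_i)_i$ have the same law.

The bounds on the norm and on the diagonal blocks are unaffected by these phases. We may therefore condition on $(T_i)_i$, rescale, and apply Lemma 1 with $\theta=Z^{-C}$. The dimension is at most $NpK\le Z^3$. Since $\sum_i\|T_i\dot b^j_{\le\ell}\|^2\le\|J^j(0,\dot b,\dot s)_{\le\ell}\|^2$, this bounds $\dot b^j_{\le\ell}$. Then (E4) bounds $\dot s_{\le\ell}$. A union bound over $j$ and $\ell$ proves (15).

*Step 2: a triangular system for $\dot a$.* For $g\le\ell$, let $\mathcal V_g^j$ be the space of all vectors $J^j(\dot a',\dot b,\dot s)_{\le g+1}$ with $\dot a'$ supported on $\mathcal K_{g+1}$ and otherwise unconstrained.

Define a map $T_j'$ on $\dot a_{\le\ell}$ as follows. Its row block $g$ is the projection of $J^j(\dot a_{\le\ell},0,0)_{\le g+1}$ off $\mathcal V_g^j$. This map is block lower triangular and has norm $\lesssim1$. Moreover,
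$$\sum_j\|T_j'\dot a_{\le\ell}\|^2\le F\,\|J(\dot a,\dot b,\dot s)\|^2.\tag{16}$$

To bound diagonal block $g$, let $\dot a$ be supported on $\mathcal K_g$, and suppose that
$$\|J^j(\dot a+\dot a',\dot b,\dot s)_{\le g+1}\|\le\varepsilon.$$
Call a quantity *small* if it is at most $Z^{C\tau}\varepsilon$.

No $\dot a$-term occurs in bins up to $g-1$. By (15), the variables $\dot b^j_{nk}$ with $f_k<g$ are small. Remove their terms from bins $g$ and $g+1$. The projection in (E4), for any one row group, then removes every term of $\mathcal N_g$. So $\dot s_k(g)$ and $\dot s_k(g+1)$ are small for $f_k<g$, and we remove these terms as well.

Fix a receiver and suppress $n$ and $j$. What remains in the two bins are small matrices $X_g$ and $X_{g+1}$ that involve only $\mathcal N_g$. Let $\tilde a_k$ and $\tilde b_k$ be the dual vectors of the $a_k$ and $b_k$, for $k\in\mathcal N_g$. By (E3), they have norm $\lesssim1$.

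For $l\in\mathcal K_g$,
$$X_g\tilde b_l=s_l(g)\dot a_l+\sum_{k\in\mathcal K_g}s_k(g)(\dot b_k^T\tilde b_l)\,a_k.$$
So $\dot a_l$ is within a small distance of the span of $\{a_k\}_{k\in\mathcal K_g}$.

For distinct $k,l\in\mathcal K_g$ and for $g'=g,g+1$,
$$\tilde a_k^HX_{g'}\tilde b_l=s_l(g')\,\tilde a_k^H\dot a_l+s_k(g')\,\dot b_k^T\tilde b_l.$$
The determinant of these two equations has modulus
$$s_k(g+1)\,s_l(g+1)\,|\rho_k-\rho_l|\ge Z^{-3}.$$
Hence $\tilde a_k^H\dot a_l$ is small. It follows that $\dot a_l$ is within a small distance of a multiple of $a_l$. Since $\dot a_l\perp a_l$, it is small. The diagonal blocks of $T_j'$ are therefore bounded below by $Z^{-C\tau}$.

*Step 3: the second set of phases.* Multiply $b_{nk}^j$, for all $n$, by an independent uniform phase $\bar\omega_{j,f_k}$. This preserves the law of the channels, the domain of $T_j'$, and the spaces $\mathcal V_g^j$. It changes $T_j'$ to $T_j'\Omega_j$.

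As in Step 1, Lemma 1 applies, now with $\theta=Z^{-C\tau}$. With (16), it gives $\|\dot a_{\le\ell}\|\le Z^{C\tau^2}\|J\|$. Subtract the $\dot a$-terms from bins $1,\dots,\ell$, and apply (15) for each $j$. A union bound over $\ell$ completes the proof. ∎

### B. The Refinement Step

Suppose that, before iteration $\ell$, all signatures found so far and all spectral values up to bin $\ell-1$ have error at most $\varepsilon$, where $\eta\le\varepsilon\le Z^{-C}$. By Lemma 3, the matrices and values that make up $\hat\vartheta$ have error $\lesssim\varepsilon$.

There is then an exact parameter $\vartheta^\circ$ with
$$\|\hat\vartheta-\vartheta^\circ\|\le\varepsilon_1:=Z^{C_2}\varepsilon,$$
for an absolute constant $C_2$. To see this, let $\hat A\hat B^H$ be the factored estimate of a true matrix $X$ of the same rank. Take $A^\circ=X(\hat B^H)^\dagger$ and $(B^\circ)^H=(A^\circ)^\dagger X$. The nonzero singular values of $X$ are at least $Z^{-7}$. So these factors are within $Z^C\varepsilon$ of $\hat A$ and $\hat B$, and their product is $X$.

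The map $\mathcal G$ is a cubic polynomial in real coordinates, and its first two derivatives are $\lesssim1$ on the region considered. The step $\vartheta^\circ-\hat\vartheta$ is feasible in (4), with residual $\lesssim\eta+\varepsilon_1^2$. Hence the new error $e=\hat\vartheta+\Delta-\vartheta^\circ$ satisfies
$$\|e\|\le2\varepsilon_1,\qquad\|\mathcal G'(\vartheta^\circ)e\|\lesssim\eta+\varepsilon_1^2.$$

The first-order change in each $\Gamma_{nk}$ can be written as $s_k(f_k)(\dot a_{nk}b_{nk}^H+a_{nk}\dot b_{nk}^T)$ with $\dot a_{nk}\perp a_{nk}$. The first-order change in $E_n'$ is a sum of terms of the same form over $\mathcal K_{\ell+1}$, without the orthogonality constraint. Let $\dot s_k$ be $s_k(f_k)$ times the change in $\bar s_k$. Then $\mathcal G'(\vartheta^\circ)e=J(\dot a,\dot b,\dot s)$.

Lemma 4 bounds the first-order changes in all signatures with $f_k\le\ell$ and in all spectral values up to bin $\ell$. The second-order changes are $\lesssim\varepsilon_1^2$. After refinement, these quantities therefore have error at most
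$$\kappa(\eta+\varepsilon_1^2),\qquad\kappa=Z^{C\tau^2},$$
where $\kappa$ does not depend on $\ell$.

Choose $\varepsilon=2\kappa\eta$, which fixes $\varepsilon_1$. If $\eta\le Z^{-C\tau^2}$ with $C$ large enough, then $\varepsilon\le Z^{-C}$ as Lemma 3 requires, and $\varepsilon_1^2\le\eta$. The error after refinement is again at most $\varepsilon$. Induction over $\ell$ proves the error bound. Problem (4) is a convex program of polynomial size and need only be solved to accuracy $\eta$, which gives the running time. ∎
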